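# On A Short Proof Of The Weak Law Of Large Numbers For Adaptive Metropolis–Hastings Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Yang's weak law of large numbers (WLLN) for unbounded functionals of adaptive Metropolis–Hastings algorithms. It consists of a one-line induction, Dini's theorem and a second moment estimate, and it gives convergence in $L^1$. A counterexample shows that the printed statement needs a correction. We prove the law whenever the uniform ergodicity used in the original proof holds. We also prove it for every positive target density, possibly unbounded and discontinuous, when the continuity assumption covers both arguments of the proposal density. Finally we treat the Adaptive Metropolis algorithm.

## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) samples from a distribution $\pi$ while using past output to tune its transition kernel. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels on $\mathcal X$ with stationary distribution $\pi$. Following Roberts and Rosenthal [7] (2007), we consider a process $(X_n,\Gamma_n)$, started at an arbitrary point $(x_*,\gamma_*)$, such that

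$$P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A),\qquad \mathcal G_n=\sigma(X_0,\Gamma_0,\dots,X_n,\Gamma_n).$$

Functions are real-valued and jointly measurable, and points are measurable. We write

$$S_ng=\frac1n\sum_{i=1}^n g(X_i),\qquad \|\mu\|=\sup_{|u|\le1}|\mu(u)|.$$

We call $P_\gamma$ *ergodic* if $\|P_\gamma^N(x,\cdot)-\pi\|\to0$ for every $x$. The two standard conditions are:

**(a)** [Simultaneous Uniform Ergodicity] $\sup_{x,\gamma}\|P^N_\gamma(x,\cdot)-\pi\|\to0$ as $N\to\infty$.

**(b)** [Diminishing Adaptation] $D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.

Together they give the WLLN for bounded $g$ [7]. Yang [10] showed that they do not give it for all $g\in L^1(\pi)$, and then studied the following setting.

**(H)** Each $P_\gamma$ is an ergodic Metropolis–Hastings kernel. With respect to a finite measure $\lambda$, the target has density $w$ and the proposals have densities $f_\gamma(x,y)\le F<\infty$. The spaces $\mathcal X$ and $\mathcal Y$ are compact metric, and $(x,\gamma)\mapsto f_\gamma(x,y)$ is continuous for each $y$.

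Explicitly,

$$P_\gamma(x,dy)=p_\gamma(x,y)\lambda(dy)+(1-a_\gamma(x))\delta_x(dy),\qquad a_\gamma(x)=\int p_\gamma(x,y)\lambda(dy)\le1, \tag{1.1}$$

where

$$p_\gamma(x,y)=\min\Big\{f_\gamma(x,y),\ \frac{w(y)}{w(x)}f_\gamma(y,x)\Big\}, \tag{1.2}$$

with the usual convention $p_\gamma(x,y)=f_\gamma(x,y)$ if $w(x)=0$. It follows from (1.1) that

$$\|P_{\gamma'}(x,\cdot)-P_\gamma(x,\cdot)\|\le2\int|p_{\gamma'}(x,y)-p_\gamma(x,y)|\,\lambda(dy). \tag{1.3}$$

The main theorem of [10], Theorem 4.1 there, states that under (H) and (b) we have $S_ng\to\pi(g)$ in probability whenever $\lambda(|g|)<\infty$ and $\pi(|g|)<\infty$. Its proof imports (a) from [7] as Lemma 4.5. It then computes the laws of the $X_n$, estimates truncation levels, and couples blocks of the process with homogeneous chains.

For bounded $g$ under (a) and (b), the simplest treatment we know is that of Laitinen and Vihola [6] (2024), which uses Poisson's equation and a martingale decomposition. Brown and Rosenthal [3] (2024) obtain weak laws for Lipschitz functions. Neither result covers all integrable $g$. We ask two questions.

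**Question 1.** Are (H) and (b) alone sufficient?

**Question 2.** Can the law be proved directly, without couplings, Poisson's equation, convergence rates or formulas for the laws of the $X_n$?

Section 2 shows that the first answer is no, so the printed statement cannot be proved verbatim. Section 3 answers the second question positively, in every case where Yang's Lemma 4.5 is true and in further cases where it is false.

Several ideas come from earlier work. Dominating the laws of the $X_n$ and then truncating is Yang's strategy. Freezing the parameter for $N$ steps and the compactness argument come from [7]; see also Rosenthal and J. Yang [8] (2018) and Chotard [4] (2026). Deducing a law of large numbers from conditional expectations at a large lag is the mixingale idea; see Andrews [1] (1988) and, for adaptive MCMC, Haario et al. [5] (2001) and Atchadé and Rosenthal [2] (2005).

The proof of our main theorem uses no result from these papers. In the examples only, we use the following fact from Tierney [9, Theorem 1 and Corollary 2] (1994).

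**Theorem 1.1.** *A $\pi$-irreducible aperiodic Metropolis–Hastings kernel with $w>0$ is ergodic. In particular, $P_\gamma$ is ergodic if $w$ and $p_\gamma$ are everywhere positive.*

## 2 A Counterexample

Let $\mathcal X=(0,1]$ with the compact topology of the circle, let $\mathcal Y=[0,1]$, and let $\pi=\lambda$ be Lebesgue measure, with $w\equiv1$. Use the independence proposals

$$f_\gamma(x,y)=q_\gamma(y)=c_\gamma\frac{y^3}{y^2+\gamma},$$

where $c_\gamma$ is the normalizing constant. Then $q_0(y)=2y$. Since $y^2+\gamma\le2$, we have $c_\gamma\le8$ and $q_\gamma\le8$. Put $B=[\frac12,1]$ and, for $n\ge1$,

$$\Gamma_n=\begin{cases}0&\text{if }X_n\in B,\\ n^{-1/5}&\text{if }X_n\notin B.\end{cases}$$

**Theorem 2.1.** *This algorithm satisfies (H) and (b), but $S_n1_B\to0$ in $L^1$, whereas $\pi(B)=\frac12$.*

*Proof.* The function $y^3/(y^2+\gamma)$ extends continuously to $[0,1]^2$, so $\gamma\mapsto q_\gamma$ is continuous in the supremum norm. Also $p_\gamma(x,y)=\min\{q_\gamma(x),q_\gamma(y)\}>0$. Thus (H) holds by Theorem 1.1, and (b) follows from (1.3) because $\Gamma_n\to0$.

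Fix $n>8$ and let $A=(0,n^{-2/5}]$, which is disjoint from $B$. From $B$, the process jumps into $A$ with probability $\int_A2y\,dy=n^{-4/5}$. If it is at $x\in A$ at a time $1\le m\le n$, it moves with probability at most

$$q_{\Gamma_m}(x)\le8x^3m^{1/5}\le8/n.$$

The events $\{X_i\in B,\ X_{i+1}=\dots=X_{n+1}\in A\}$, $1\le i\le n$, are disjoint. Therefore

$$1\ge n^{-4/5}(1-8/n)^n\sum_{i=1}^nP(X_i\in B),$$

and so $E[S_n1_B]\le n^{-1/5}(1-8/n)^{-n}\to0$. □

**Remark.** The acceptance probability involves $f_\gamma(y,x)$ and $w(x)$, and (H) makes neither continuous in $x$. In the example $a_0(x)\le2x$, so (a) fails. Thus Lemma 4.5 of [10] does not follow from (H).

## 3 The WLLN For Adaptive Metropolis–Hastings Algorithms

**Theorem 3.1.** *Assume (H), (b), and at least one of the following:*

*(i) condition (a) holds;*

*(ii) $w>0$, and $(x,\gamma)\mapsto f_\gamma(y,x)$ is also continuous for each $y$.*

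*Then for every starting point, and every $g$ with $\lambda(|g|)<\infty$ and $\pi(|g|)<\infty$,*

$$E|S_ng-\pi(g)|\to0. \tag{3.1}$$

*In particular, $S_ng\to\pi(g)$ in probability.*

**Remark.** Case (i) is Yang's theorem with the property used in its proof made explicit. Case (ii) shows, for instance, that the printed statement is true for symmetric proposals and any positive $w$. It is not contained in case (i): if $f_\gamma\equiv1$ and $w$ is unbounded, then $a_\gamma(x)\le1/w(x)$ and (a) fails.

The hypotheses other than (b) enter only through the following condition.

**(K)** The space $\mathcal Y$ is compact metric, $\pi=w\lambda$ with $\lambda$ finite, and the $P_\gamma$ are ergodic kernels of the form (1.1). The function $p_\gamma(x,y)$ is continuous in $\gamma$, and there are constants $F,c>0$ such that, for all $x,y,\gamma$,

$$0\le p_\gamma(x,y)\le F,\qquad a_\gamma(x)\ge s(x):=\frac{c}{1+w(x)}.$$

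After checking (K), we proceed in three steps.

**Step 1:** Bound the law of $X_n$ by a multiple of $\lambda+\pi$ plus a vanishing atom.

**Step 2:** Show that at each fixed $x$, ergodicity is uniform in $\gamma$.

**Step 3:** Estimate a second moment, then truncate.

### 3.1 Three Lemmas

**Lemma 3.1.** *The hypotheses of Theorem 3.1 imply (K).*

*Proof.* By (1.2), $p_\gamma(x,y)$ is bounded and continuous in $\gamma$. It remains to bound $a_\gamma$ from below.

(i) Choose $N$ such that, for all $x$ and $\gamma$,

$$(1-a_\gamma(x))^N\le P_\gamma^N(x,\{x\})\le\pi(\{x\})+\tfrac14 .$$

Then $a_\gamma(x)\ge c:=1-(3/4)^{1/N}$, except possibly at a single point $z$ with $\pi(\{z\})>\frac12$. If there is such a point, add $(1-a_\gamma(z))/\lambda(\{z\})$ to $p_\gamma(z,z)$. This leaves $P_\gamma$ unchanged, keeps $p_\gamma$ bounded and continuous in $\gamma$, and makes $a_\gamma(z)=1$.

(ii) By (1.2),

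$$(1+w(x))\,a_\gamma(x)\ge\int\min\{f_\gamma(x,y),\,w(y)f_\gamma(y,x)\}\,\lambda(dy). \tag{3.2}$$

By bounded convergence, the right side is continuous on the compact space $\mathcal X\times\mathcal Y$, so it suffices to show that it never vanishes. If it vanished at $(x,\gamma)$, then (1.2) would give $a_\gamma(x)=0$, and ergodicity would give $\pi=\delta_x$. As $w>0$, the measure $\lambda$ would be carried by $x$. But then $x$ proposes itself and accepts, so $a_\gamma(x)=1$, a contradiction. □

From now on we assume only (K) and (b). Define

$$\nu=\frac Fc(\lambda+\pi),\qquad\rho=1-s(x_*)<1.$$

The finite measure $\nu$ is chosen so that $\nu(su)=F\lambda(u)$ for every $u\ge0$.

**Lemma 3.2.** *For all $u\ge0$ and $n\ge0$, we have $Eu(X_n)\le\nu(u)+\rho^nu(x_*)$.*

*Proof.* The case $n=0$ is clear. By (K), $P_\gamma u\le\nu(su)+(1-s)u$ for every $\gamma$. The induction hypothesis, applied to $(1-s)u$, gives

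$$Eu(X_{n+1})\le\nu(su)+\nu((1-s)u)+\rho^{n+1}u(x_*)=\nu(u)+\rho^{n+1}u(x_*).\qquad\square$$

**Lemma 3.3.** *Let $|h|\le1$ and $\pi(h)=0$. Then $\phi_N=\sup_\gamma|P_\gamma^Nh|$ is measurable, and $\nu(\phi_N)\to0$ as $N\to\infty$.*

*Proof.* Let $\gamma_j\to\gamma$, and let $\Delta_j(x)$ be the right side of (1.3) with $\gamma'=\gamma_j$. The $\Delta_j$ are uniformly bounded, and they tend to $0$ pointwise by bounded convergence. The identity

$$P_{\gamma_j}^N-P_\gamma^N=\sum_{k=0}^{N-1}P_\gamma^k(P_{\gamma_j}-P_\gamma)P_{\gamma_j}^{N-1-k}$$

then gives

$$\|P_{\gamma_j}^N(x,\cdot)-P_\gamma^N(x,\cdot)\|\le\sum_{k=0}^{N-1}P_\gamma^k\Delta_j(x)\to0.$$

Thus $\gamma\mapsto P_\gamma^N(x,\cdot)$ is continuous in norm. In particular, $\phi_N$ is a supremum over a countable dense subset of $\mathcal Y$, hence measurable.

For fixed $x$, the continuous functions $\gamma\mapsto\|P_\gamma^N(x,\cdot)-\pi\|$ decrease in $N$ by stationarity and tend to $0$ by ergodicity. By Dini's theorem they do so uniformly on $\mathcal Y$. Hence $\phi_N(x)\to0$, and bounded convergence finishes the proof. □

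### 3.2 The Proof Of Theorem 3.1

*Proof.* First let $|h|\le1$ and $\pi(h)=0$, and fix $N\ge1$. Given $n$, put

$$Z_k=(P_{\Gamma_n}^{N-k}h)(X_{n+k}),\qquad0\le k\le N,$$

so that $|Z_0|\le\phi_N(X_n)$ and $Z_N=h(X_{n+N})$. For $k<N$,

$$\big|E[Z_{k+1}-Z_k\mid\mathcal G_{n+k}]\big|=\big|(P_{\Gamma_{n+k}}-P_{\Gamma_n})P_{\Gamma_n}^{N-k-1}h\,(X_{n+k})\big|\le D_n+\dots+D_{n+N-1}.$$

Conditioning on $\mathcal G_n$ and summing over $k$, we get

$$e_n:=E\big|E[h(X_{n+N})\mid\mathcal G_n]\big|\le E\phi_N(X_n)+N\,E[D_n+\dots+D_{n+N-1}].$$

Since $D_n\le2$, condition (b) gives $ED_n\to0$. So $\limsup_ne_n\le\nu(\phi_N)$ by Lemma 3.2.

Now expand $(S_nh)^2$. At most $2Nn$ pairs $(i,j)$ have $|i-j|<N$. If $i\le j-N$, conditioning on $\mathcal G_{j-N}$ gives $|E[h(X_i)h(X_j)]|\le e_{j-N}$. Therefore

$$\limsup_nE(S_nh)^2\le\limsup_n\Big(\frac{2N}n+\frac2n\sum_{m=1}^ne_m\Big)\le2\nu(\phi_N).$$

Let $N\to\infty$ and use Lemma 3.3. By centring and scaling, (3.1) holds for every bounded function.

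For general $g$, let $u_M=|g|1_{\{|g|>M\}}$. Apply the bounded case to $g1_{\{|g|\le M\}}$ and Lemma 3.2 to $u_M$. This gives

$$\limsup_nE|S_ng-\pi(g)|\le\nu(u_M)+\pi(u_M).$$

The right side tends to $0$ as $M\to\infty$, because $g$ is integrable for $\lambda+\pi$. □

**Remark.** Lemma 3.2 replaces the density calculations in Lemmas 4.7 and 4.9 of [10]. Letting $n\to\infty$ before $M\to\infty$ removes the need for Lemmas 4.2–4.4 there. The second moment estimate replaces the coupling and the block decomposition. Unlike the argument of [6], it needs no geometric rate, no solution of Poisson's equation and no perturbation bound for that solution.

### 3.3 A Corollary

Corollary 4.11 of [10] holds without any correction.

**Corollary 3.4.** *Assume (b). Let the kernels $P_\gamma(x,dy)=f_\gamma(x,y)\lambda(dy)$ be ergodic, where $\lambda$ is finite and $f_\gamma(x,y)\le F$ is continuous in $\gamma$ on a compact metric space $\mathcal Y$. Then (3.1) holds whenever $\lambda(|g|)<\infty$.*

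*Proof.* We have $\pi=\pi P_\gamma\le F\lambda$, so $\pi$ has a density and $\pi(|g|)<\infty$. Condition (K) holds with $p_\gamma=f_\gamma$ and $a_\gamma\equiv c=1$, and Section 3.2 applies. □

### 3.4 An Application

Let $\mathcal X\subset\mathbb R^d$ be bounded and measurable, let $\lambda$ be Lebesgue measure on $\mathcal X$, and let $\pi=w\lambda$. The Adaptive Metropolis algorithm of Haario et al. [5] (2001) proposes from the Gaussian law with mean $X_n$ and covariance $\Gamma_n$, rejecting proposals outside $\mathcal X$. For a fixed initial period, $\Gamma_n$ is a fixed positive definite matrix. Afterwards,

$$\Gamma_n=s_d\operatorname{cov}(X_0,\dots,X_n)+s_d\epsilon I_d,$$

with constants $s_d,\epsilon>0$. We recover Corollary 4.12 of [10], with no boundedness or continuity assumption on $w$.

**Corollary 3.5.** *For this algorithm, (3.1) holds whenever $\lambda(|g|)<\infty$ and $\pi(|g|)<\infty$.*

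*Proof.* Since $\mathcal X$ is bounded, the $\Gamma_n$ lie in a compact set $\mathcal Y$ of positive definite matrices, and $\Gamma_{n+1}-\Gamma_n=O(1/n)$. On $\mathcal Y\times\mathcal X^2$, the Gaussian density $f_\gamma(x,y)$ is uniformly continuous and lies between two positive constants $m$ and $F$. By symmetry of the proposal, $|p_{\gamma'}-p_\gamma|\le|f_{\gamma'}-f_\gamma|$, so (1.3) gives (b).

Each $P_\gamma$ is ergodic on the absorbing set $\{w>0\}$ by Theorem 1.1. From outside, it enters this set with probability at least $m\lambda(w>0)>0$ at each step, so it is ergodic on $\mathcal X$. Finally (3.2), which is also valid when $w(x)=0$, gives

$$(1+w(x))\,a_\gamma(x)\ge m\,\lambda(\min\{1,w\})>0.$$

Thus (K) holds, and Section 3.2 applies. □
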